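# When a Value at Risk Constraint Reduces Losses under Bounded Leverage: an Application to Defined Contribution Pension Plan

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how a Value-at-Risk (VaR) constraint on terminal wealth changes the losses of a defined contribution (DC) pension fund in a Black–Scholes market with bounded leverage. The bound applies to total wealth. It is either a volatility cap or a polyhedral constraint whose most rewarding portfolio is also its most volatile. The utility is S-shaped, or concave with bounded relative risk aversion high enough for the bound to be slack without the VaR constraint.

We prove that one integral $\Delta$ of the initial trading rule gives the exact power by which the constraint changes the probability of extreme losses. For concave utility and a volatility cap there is a dichotomy: if $\Delta\ge0$, the constraint increases the loss in no state; if $\Delta<0$, it makes extreme losses more likely by an unbounded factor. For both utilities, a sufficiently strict constraint on a funded protection level lowers the probability of every loss. For S-shaped utility, a short horizon and wealth between the reference point and a higher protection level, every strictly feasible binding constraint makes extreme losses more likely. The main tool is a pathwise inequality that replaces the first order condition of the martingale method.

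**2020 MSC:** 91G10, 93E20, 35K55

**Keywords:** Control, S-shaped utility, leverage limit, value-at-risk constraint, defined contribution pension plan

## 1 Introduction

A VaR constraint limits how often terminal wealth may fall below a protection level $L$, but not how far. Basak and Shapiro (2001) show that a manager with concave utility exploits this: a binding constraint leaves less wealth in the worst states than no constraint at all. Dong and Zheng (2020) reach the opposite conclusion for a loss averse DC pension manager who trades in a convex cone. In their model the constraint lowers the probability of every loss if $L$ lies below the tangency point of the concave envelope, or if the confidence level is high enough. Nguyen and Stadje (2020) find a similar improvement for insurance contracts. Chen et al. (2018) treat repeated VaR constraints and Zhu et al. (2025) partial information.

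These works rest on a formula for terminal wealth as a function of a pricing kernel. The function has jumps, and replicating a jump takes unbounded leverage. Dong and Zheng (2020, Remark 3.6) point out that their method does not reach constraint sets other than cones. Dai et al. (2022) show that concavification fails under portfolio bounds; they characterize the value function as a viscosity solution and compute it numerically. Cuoco et al. (2008) study limits on current portfolio risk in place of a terminal constraint. We know of no theorem comparing optimal losses with and without a terminal VaR constraint when leverage is bounded.

In this paper we make that comparison. We consider volatility caps, which include one stock with no borrowing or short selling, and a class of bounded polyhedra (Assumption 2.1). Utilities of type I are concave and sufficiently risk averse, and those of type II include the S-shaped utilities (Assumption 2.3). Let $v^\lambda(x)$ and $v^0(x)$ be the optimal portfolio volatilities at time zero and wealth $x$, with VaR multiplier $\lambda$ and without the constraint. With initial wealth $x_0$ and highest available Sharpe ratio $\vartheta$, put
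$$\Delta=\vartheta\int_0^{x_0}\Big(\frac1{v^\lambda(x)}-\frac1{v^0(x)}\Big)\frac{dx}x .$$

Theorem 4.1 shows that the constraint thins the extreme loss tail if $\Delta>0$ and thickens it if $\Delta<0$, and gives the exact exponent. For type I utility and a volatility cap, Theorem 4.2 shows that this tail decides everything: the constraint increases the loss in no state if and only if $\Delta\ge0$.

Theorems 5.1–5.3 determine the sign of $\Delta$ in several regimes. A sufficiently strict constraint on a funded level lowers every loss probability, for both types of utility and however loose the leverage limit is. On an unfunded level, a sufficiently strict constraint is harmful for type I utility. For S-shaped utility we give two unfunded regimes in which it is harmful for every positive multiplier. Thus a leverage limit can reverse the conclusion of Basak and Shapiro (2001) as well as that of Dong and Zheng (2020).

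The main contribution to method is Theorem 3.6. Under a volatility cap, marginal value is no longer proportional to the pricing kernel. We replace it by the marginal utility whose risk aversion is the one revealed by the portfolio actually held. Its ratio to the pricing kernel turns out to be nonincreasing along almost every path. This is a one-sided form of the path independence studied by Cox and Leland (2000) and He and Huang (1994). The proof combines a Lamperti transform with the entropy computation for viscous conservation laws of Kruzhkov (1970).

Section 2 sets up the problem. Section 3 solves it for a fixed multiplier and proves the pathwise inequality. Section 4 compares losses, Section 5 examines the confidence and protection levels, and Section 6 concludes. The appendix proves the auxiliary results on the value function.

## 2 The investment problem under bounded leverage

Let $W$ be an $n$-dimensional Brownian motion with its augmented filtration. The interest rate is $r$ and the risky assets follow $dS=\mathrm{diag}(S)(\mu\,dt+\sigma\,dW)$, with constant coefficients and $\sigma$ nonsingular. Put $\xi=\sigma^{-1}(\mu-r\mathbf 1)$.

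The fund receives deterministic contributions until the retirement time $T$. Its total wealth is the account value plus the present value of the remaining contributions. Let $X(t)$ be total wealth multiplied by $e^{r(T-t)}$, so that $X(T)$ is the terminal account value. As in Remark 3.6 of Dong and Zheng (2020), a strategy is a progressively measurable process $p(t)\in K$ of proportions of total wealth. With $u=\sigma^\top p\in D:=\sigma^\top K$,
$$dX(t)=X(t)\,u(t)^\top(\xi\,dt+dW(t)),\qquad X(0)=x_0>0. \tag{2.1}$$
We call the level $L$ *funded* if $x_0>L$ and *unfunded* if $x_0<L$.

**Assumption 2.1.** *One of the following holds.*

*(K1) $K=\{p\in K_0:\|\sigma^\top p\|\le\bar v\}$, where $K_0$ is a closed convex cone and $0<\bar v<\infty$.*

*(K2) $K$ is a bounded convex polyhedron containing $0$. Exactly one of its portfolios has the highest expected return, and that portfolio also has the highest volatility $\bar v$.*

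*In both cases the projection $\hat\xi$ of $\xi$ onto the cone generated by $D$ is nonzero.*

For one stock with $\mu>r$, (K1) contains $K=[0,1]$. Case (K2) contains the two-stock example of Dong and Zheng (2020) with borrowing ruled out. Set
$$\vartheta=\|\hat\xi\|,\qquad \kappa=\vartheta^2/2,\qquad \rho=\vartheta/\bar v,\qquad H(t)=e^{-\hat\xi^\top W(t)-\kappa t}.$$
Up to discounting, $H$ is their minimal pricing kernel. Throughout, $c$ and $C$ are positive constants that may change from line to line. Since $D$ is bounded, uniformly over strategies,
$$P\Big(\sup_{t\le t'\le t+\tau}|\log X(t')-\log X(t)|\ge y\Big)\le Ce^{-y^2/(C\tau)},\qquad \tau\le T-t. \tag{2.2}$$

For $R\in\mathbb R$ define
$$h(R)=\max_{u\in D}\{\xi^\top u-\tfrac12R\|u\|^2\}. \tag{2.3}$$

**Lemma 2.2.** *The maximizer $u(R)$ is unique, nonzero and locally Lipschitz. The function $\Gamma(R)=\vartheta/\|u(R)\|$ is nondecreasing, piecewise $C^2$ and at least $\Gamma_0(R):=\max\{R,\rho\}$. There are $0<\rho_-\le\rho\le\rho_+$ such that:*

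- *$u$ is constant and $\Gamma=\rho$ on $(-\infty,\rho_-]$;*
- *$\Gamma(R)>R$ for $R<\rho_+$;*
- *$u(R)=\hat\xi/R$ and $\Gamma(R)=R$ for $R\ge\rho_+$.*

*Under (K1), $\rho_\pm=\rho$, $\Gamma=\Gamma_0$ and $u=\hat\xi/\Gamma$.*

*Proof.* For $u\in D$ we have $\xi^\top u\le\hat\xi^\top u\le\vartheta\|u\|$, with equality throughout exactly for nonnegative multiples of $\hat\xi$. This settles (K1).

Under (K2), the vertex $\bar u$ with the highest return is the maximizer for $R\le0$. For $R>0$ the maximizer is the projection of $\xi/R$ onto $D$, a piecewise affine function of $1/R$. For small $R$ it is $\bar u$, because $(\xi/R-\bar u)^\top(u-\bar u)\le0$ at every vertex $u$. It is $\hat\xi/R$ as soon as this point lies in $D$; let $\rho_+$ be the least such $R$. It is nonzero because $h>0$.

Comparing $u(R)$ with its smaller multiples gives $R\|u\|^2\le\xi^\top u\le\vartheta\|u\|$. Hence $\Gamma(R)\ge R$, with equality only if $u=\hat\xi/R$. Finally, $h$ is convex and $h'=-\|u\|^2/2$, so $\Gamma$ is nondecreasing. □

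We write $a=\|u\|^2/2$, $b=\xi^\top u-a$ and $f=(1-R)h$, all functions of $R$. Then $a$ and $b$ are bounded, $h$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$, and almost everywhere
$$h=b+(1-R)a,\quad h'=-a,\quad b'=-(1-R)a',\quad f'=-b-2(1-R)a. \tag{2.4}$$

**Assumption 2.3.** *The utility $U:(0,\infty)\to\mathbb R$ is of one of two types.*

*Type I. $U\in C^2$, $U'>0$, and $\rho_+<R_0\le-xU''(x)/U'(x)\le R_1$ for constants $R_0,R_1$.*

*Type II. $U$ is locally absolutely continuous and $U'$ is bounded below by a positive constant on each compact set. For some $N$, $|U(x)|\le C(x^N+x^{-N})$ everywhere and $U'(x)\ge cx^N$ on $(0,1]$. For some $R_0<\rho_-$ and $\theta\in(0,\infty]$, $x^{R_0}U'(x)$ is nondecreasing on $(0,\theta)$.*

Type II contains, with $R_0=0$, the S-shaped utilities of Dong and Zheng (2020):
$$U(x)=-U_2(\theta-x)1_{\{x<\theta\}}+U_1(x-\theta)1_{\{x\ge\theta\}}, \tag{2.5}$$
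where $U_1,U_2$ are strictly increasing, strictly concave and $C^1$, with $U_i(0)=U_i(0+)=0$ and $U_i'(0+)=\infty$. We set
$$m=U',\quad L_*=L\quad\text{(type I)},\qquad\qquad m(x)=x^{-\rho},\quad L_*=L\wedge\theta\quad\text{(type II)}.$$
In both cases $m$ is strictly decreasing and $m(0+)=\infty$.

The manager's problem and its Lagrangian version, for $\lambda\ge0$, are
$$\max E[U(X(T))]\quad\text{subject to}\quad P(X(T)<L)\le\varepsilon, \tag{2.6}$$
$$V^\lambda(t,x)=\sup E\big[U(X(T))+\lambda1_{\{X(T)\ge L\}}\,\big|\,X(t)=x\big]. \tag{2.7}$$

Let $G(t,x)$ be the supremum of $P(X(T)\ge L\mid X(t)=x)$. For $t<T$ it is positive, and it equals $1$ for $x\ge L$. It is less than $1$ for $x<L$, since all wealth processes are martingales under one equivalent measure. By (2.2), for every $N$,
$$G(t,x)\le C_N(x/L)^N,\qquad 0\le V^\lambda-V^0\le\lambda G,\qquad |V^\lambda-\lambda G|\le C(x), \tag{2.8}$$
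where $C(x)$ does not depend on $\lambda$.

## 3 Solving Lagrangian problem (2.7)

We also regard functions of $x$ as functions of $z=\log x$. Define
$$R^\lambda=-\frac{xV^\lambda_{xx}}{V^\lambda_x},\qquad s^\lambda=h(R^\lambda),\qquad J^\lambda=\log\frac{V^\lambda_x}{V^0_x},$$
so that $J^\lambda_z=R^0-R^\lambda$. We drop $\lambda$ when it is fixed. The next three results are proved in the appendix.

**Proposition 3.1.** *The functions $V^\lambda$ and $s^\lambda$ are $C^{1,2}$ on $[0,T)\times(0,\infty)$, and*
$$V_t+V_zs=0,\qquad -\partial_t\log V_x=s_z+f(R),\qquad R_t=(s_z+f(R))_z. \tag{3.1}$$
*The feedback $u(R^\lambda(t,X(t)))$ defines the unique optimal wealth process $X^\lambda$. Moreover:*

*(a) $V^\lambda(t,\cdot)\to U+\lambda1_{[L,\infty)}$ as $t\uparrow T$, locally uniformly away from $L$.*

*(b) $V^\lambda_x$ is bounded below by a positive constant on compact sets of $x$, uniformly in $t$.*

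*(c) $R^\lambda$ and $R^\lambda_z$ are jointly continuous in $(\lambda,t,x)$.*

*(d) $V^\lambda_z(0,z)$ is at most $C_\eta$ times the oscillation of $V^\lambda$ on $[0,T/2]\times[z-\eta,z+\eta]$, with $C_\eta$ independent of $\lambda$ and $z$.*

**Proposition 3.2.** *There is $\delta>0$ such that, for each $\lambda\ge0$ and $x_1<L_*$, there are $x_-\in(0,x_1)$ and $t_1<T$ with*
$$R^\lambda\ge\rho_++\delta\quad\text{(type I)},\qquad R^\lambda\le\rho_--\delta\quad\text{(type II)} \tag{3.2}$$
*on $[0,T)\times(0,x_-]$ and on $[t_1,T)\times(0,x_1]$. One $x_-$ serves all $\lambda\le1$. For type I, also $R_0\le R^0\le R_1$ everywhere, and $J^\lambda(0,x)\to0$ as $x\to0$ and as $x\to\infty$.*

**Proposition 3.3.** *For $\lambda>0$, $J^\lambda(t,\cdot)$ is positive and unimodal: it is nondecreasing and then nonincreasing, where either part may be empty. For type I, if $R^\lambda(t,\cdot)<\rho_+$ at two points, then $R^\lambda(t,\cdot)\le\rho_+$ between them.*

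Put $\varepsilon(\lambda)=P(X^\lambda(T)<L)$, $\varepsilon_{\max}=\varepsilon(0)$ and $\varepsilon_{\min}=1-G(0,x_0)$. The constraint in (2.6) is strictly feasible for $\varepsilon>\varepsilon_{\min}$ and binding for $\varepsilon<\varepsilon_{\max}$.

**Proposition 3.4.** *The function $\varepsilon(\lambda)$ is continuous and nonincreasing, with limit $\varepsilon_{\min}$. For $\varepsilon=\varepsilon(\lambda)$, $X^\lambda$ is the unique solution of (2.6). In particular, every $\varepsilon\in(\varepsilon_{\min},\varepsilon_{\max})$ has a multiplier $\lambda>0$.*

*Proof.* Adding the optimality inequalities for two multipliers gives monotonicity, and (2.8) gives the limit.

Let $\lambda_k\to\lambda$. By Proposition 3.1(c), stability of SDEs and (2.2), $X^{\lambda_k}(T)\to X^\lambda(T)$ in probability and the expected utilities converge. The values converge too, so $\lambda_k(1-\varepsilon(\lambda_k))\to\lambda(1-\varepsilon(\lambda))$. This proves continuity at $\lambda>0$. At $0$ it follows from monotonicity and $\liminf\varepsilon(\lambda_k)\ge\varepsilon(0)$, which holds because $(0,L)$ is open.

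Finally, a strategy that is feasible for $\varepsilon(\lambda)$ and has at least the expected utility of $X^\lambda$ is optimal in (2.7). It therefore has wealth $X^\lambda$. □

A manager in the cone model would choose the volatility $\|u(R)\|$ at risk aversion $\Gamma(R)$. This suggests replacing $V_x$ by the function $M$ below. We also need a variant $M_0$. Define both by
$$-\frac{xM_x}{M}=\Gamma(R),\qquad -\frac{x(M_0)_x}{M_0}=\Gamma_0(R),$$
and, for $x\le x_-$,
$$M=M_0=V_x\quad\text{(type I)},\qquad M=M_0=x^{-\rho}e^{\beta(T-t)}\quad\text{(type II)}, \tag{3.3}$$
where $\beta=\kappa-\rho\,b(\rho_-)$. By (3.2) these requirements are consistent and do not depend on $x_-$.

Formula (3.3) also holds on $[t_1,T)\times(0,x_1]$. For type I, $V$ is concave there, so $V_x\to U'$. Hence
$$M(t,\cdot),\,M_0(t,\cdot)\to m\ \text{ locally uniformly on }(0,L_*)\text{ as }t\uparrow T, \tag{3.4}$$
$$M\le M_0\ \text{ everywhere},\qquad M_0(t,x)\le Cx^{-\rho}\ \text{ for }x\ge x_-,\ t<T. \tag{3.5}$$
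Put $y_\lambda=M(0,x_0)$.

**Theorem 3.6.** *Let Assumptions 2.1 and 2.3 hold, let $\lambda\ge0$ and write $X=X^\lambda$.*

*(a) There are a Brownian motion $B$ and a continuous process $A$ with*
$$M(t,X(t))=y_\lambda\,e^{-\vartheta B(t)-\kappa t-A(t)},\qquad t<T. \tag{3.6}$$
*The process $A$ is constant on intervals where $X\le x_-$. For each $x_1$ there is $C$ such that $|A(t)|\le Ct$ whenever $t\le T/2$ and $X\le x_1$ on $[0,t]$.*

*(b) Under (K1), $M(t,X(t))/H(t)$ is almost surely nonincreasing. Consequently,*
$$m(X(T))\le y_\lambda H(T)\quad\text{on }\{X(T)<L_*\}. \tag{3.7}$$

*(c) There is $C_0$, independent of $\lambda$, such that for $x<L_*$ and any stopping time $S$, on $\{S<T\}$,*
$$P(X(T)\le x\mid\mathcal F_S)\le\exp\Big(-\frac{\big[\log m(x)-\log M_0(S,X(S))-C_0\big]_+^2}{2\vartheta^2(T-S)}\Big). \tag{3.8}$$

*Proof.* Let $\Theta$ be convex, and affine on $(-\infty,\rho_-]$ and on $[\rho_+,\infty)$. Let $\Phi$ be a primitive of $\Theta'f'$. With $z_-=\log x_-$ and $Z=\log X$, put
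$$Q(t,z)=\int_{z_-}^z\Theta(R(t,y))\,dy,\qquad e(t)=\big(\Theta'(R)s_z+\Phi(R)\big)(t,z_-).$$
We claim that
$$dQ(t,Z(t))=\Theta(R)u(R)^\top dW+(b\Theta+\Phi)(R)\,dt-e(t)\,dt+dA^\Theta, \tag{3.9}$$
where $A^\Theta$ is nondecreasing and has the two properties in (a).

First replace $\Theta$ by a mollification at a scale below $\delta$. Use the last equation in (3.1), integrate by parts and note that $s_z=-aR_z$. This gives
$$Q_t=\Theta'(R)s_z+\Phi(R)-e(t)+\mathcal D(t,z),\qquad \mathcal D(t,z)=\int_{z_-}^z\Theta''(R)\,a(R)\,R_z^2\,dy.$$
The second order term in Itô's formula is $a\Theta'(R)R_z=-\Theta'(R)s_z$, which cancels the first term of $Q_t$. So (3.9) holds with $dA^\Theta=\mathcal D(t,Z(t))\,dt$.

By (3.2), $\mathcal D=0$ for $z\le z_-$, and $\mathcal D$ is nondecreasing in $z$. The formula for $Q_t$ bounds $\mathcal D(t,\log x_1)$ for $t\le T/2$, uniformly in the mollification. As the mollification is removed, all other terms of (3.9) converge in probability, locally uniformly in time. Hence so does $A^\Theta$, and the claim follows.

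(a) The function $\Gamma$ is a difference of two such functions $\Theta$, so (3.9) holds for it with a process $A$ of finite variation. Normalize $\Phi=f$ on $[\rho_+,\infty)$. There $b\Gamma+\Phi=(2\kappa-\kappa/R)+(\kappa/R-\kappa)=\kappa$. By (2.4) and $a\Gamma^2=\kappa$,
$$(b\Gamma+\Phi)'=-(1-R)(a'\Gamma+2a\Gamma')=0 .$$
Thus $b\Gamma+\Phi=\kappa$ everywhere.

For both types, $e(t)=-\partial_t\log M(t,x_-)$. For type I this is (3.1), and for type II both sides equal $\beta$. Also $\|\Gamma u\|=\vartheta$, so $dB=\vartheta^{-1}\Gamma u^\top dW$ defines a Brownian motion. Since $-\log M=Q-\log M(t,x_-)$, we obtain (3.6).

(b) Under (K1), $\Gamma$ is convex, so $A$ is nondecreasing. Moreover $\Gamma u=\hat\xi$, so (3.6) reads $M(t,X(t))=y_\lambda H(t)e^{-A(t)}$. Let $t\uparrow T$ and use (3.4).

(c) Take $\Theta=\Gamma_0$ and $\Phi=f\circ\Gamma_0$. Then $\|\Gamma_0u\|\le\vartheta$ and $b\Gamma_0+\Phi$ is bounded. The sum $e(t)+\partial_t\log M_0(t,x_-)$ is $0$ for type I and $f(\rho)-\beta$ for type II. Since $A^{\Gamma_0}$ is nondecreasing, on $\{X(T)\le x\}$,
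$$\log m(x)\le\log M_0(S,X(S))+C_0-\int_S^T\Gamma_0u^\top dW.$$
The exponential martingale inequality gives (3.8). □

## 4 Comparing losses in constrained problem (2.6)

Define
$$\Delta_\lambda=\log\frac{y_0}{y_\lambda}=\int_0^{x_0}\big(\Gamma(R^\lambda(0,x))-\Gamma(R^0(0,x))\big)\frac{dx}x. \tag{4.1}$$
The two expressions agree by (3.3) and, for type I, $J^\lambda(0,0+)=0$. This is the number $\Delta$ of the introduction. We now state the two main results.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.3, for every $\lambda\ge0$,*
$$\frac{P(X^\lambda(T)\le x)}{P(X^0(T)\le x)}=m(x)^{-\Delta_\lambda/(\vartheta^2T)+o(1)}\qquad\text{as }x\downarrow0. \tag{4.2}$$
*In particular, the ratio tends to $0$ if $\Delta_\lambda>0$ and to $\infty$ if $\Delta_\lambda<0$.*

*Proof.* Write $X=X^\lambda$ and $k=\log(m(x)/y_\lambda)+\kappa T$. Fix $\eta\in(0,1)$. We show that, for all small $x$,
$$c\,e^{-(k+2\eta)^2/(2\vartheta^2T)}\le P(X(T)\le x)\le3\,e^{-(k-\eta)^2/(2\vartheta^2T)}. \tag{4.3}$$
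The values of $k$ for $\lambda$ and for $0$ differ by $\Delta_\lambda$, and $\eta$ is arbitrary, so (4.3) implies (4.2).

For the lower bound, consider the event
$$\Omega_k=\big\{|\vartheta B(t)+(k+2\eta)t/T|\le\eta\ \text{ for all }t\le T\big\}.$$
By the Cameron–Martin formula, symmetry and Jensen's inequality, $P(\Omega_k)$ is at least the left side of (4.3) with $c=P(\sup_{t\le T}|\vartheta B(t)|\le\eta)$. On $\Omega_k$, as long as $|A|\le\eta$, (3.6) gives
$$\log M(t,X(t))\ge\log y_\lambda+(k+2\eta)t/T-\kappa t-2\eta .$$
By (3.5) this forces $X(t)\le x_1$ throughout, and $X(t)<x_-$ for $t\ge C_1/k$, with $x_1$ and $C_1$ independent of large $k$. Theorem 3.6(a) then gives $|A|\le CC_1/k<\eta$. So $|A|$ never reaches $\eta$, and the last display holds for all $t<T$. By (3.4), $m(X(T))\ge m(x)$ on $\Omega_k$.

For the upper bound, take new constants $C_1$ and $x_1>\max\{x_0,x_-\}$, and put $t_k=C_1/k$. Let $S$ be the first time from $t_k$ on at which $X\ge x_-$. Let $S'$ be the first time at which $X\ge x_1$. By (3.8) and (3.5), for large $k$,
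$$P(X(T)\le x,\ S<T)\le\exp\Big(-\frac{(k-C)^2}{2\vartheta^2(T-t_k)}\Big),$$
$$P(X(T)\le x,\ S'\le t_k)\le\exp\Big(-\frac{(k-C+\rho\log x_1)^2}{2\vartheta^2T}\Big),$$
where $C$ does not depend on $C_1$ or $x_1$. Choose $C_1$ and $x_1$ so large that both bounds are below $e^{-k^2/(2\vartheta^2T)}$ for large $k$.

Outside $\{S<T\}\cup\{S'\le t_k\}$ we have $|A|\le Ct_k\le\eta$ on $[0,T)$. There $X(T)\le x$ implies $-\vartheta B(T)\ge k-\eta$, by (3.6) and (3.4). This proves (4.3). □

By Proposition 3.4, multipliers with the same $\varepsilon(\lambda)$ have the same wealth process. Hence (4.2) shows that $\Delta_\lambda$ depends on $\lambda$ only through $\varepsilon(\lambda)$.

**Theorem 4.2.** *Let (K1) hold, let $U$ be of type I and let $\lambda>0$. The following are equivalent.*

*(i) $\Delta_\lambda\ge0$.*

*(ii) $(L-X^\lambda(T))^+\le(L-X^0(T))^+$ almost surely.*

*(iii) $P(X^\lambda(T)\le x)\le P(X^0(T)\le x)$ for all $x<L$.*

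*(iv) The ratio in (4.2) does not tend to infinity as $x\downarrow0$.*

*Proof.* For $\lambda=0$, (3.2) holds everywhere. So $A=0$ and $M=V^0_x$, which gives the classical condition $U'(X^0(T))=y_0H(T)$. By (3.7),
$$U'(X^\lambda(T))\le e^{-\Delta_\lambda}U'(X^0(T))\quad\text{on }\{X^\lambda(T)<L\}.$$
Thus (i) implies (ii). Clearly (ii) implies (iii) and (iii) implies (iv). By Theorem 4.1, (iv) implies (i). □

**Remark 4.3.** For type I, (4.1) can be written as
$$\Delta_\lambda=-J^\lambda(0,x_0)+\int_0^{x_0}\big(\Gamma(R^\lambda)-R^\lambda\big)(0,x)\,\frac{dx}x. \tag{4.4}$$
The first term is negative: the constraint raises the marginal value of wealth. This is the effect found by Basak and Shapiro (2001). The second term is nonnegative and measures the gambling that the leverage limit prevents at wealth levels below $x_0$. Both terms involve time zero only, although the limit may bind at any later time.

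**Remark 4.4.** Let (K1) hold and let $U$ be of type II. Let $\bar X$ be the wealth from holding $u=\hat\xi/\rho$, the best portfolio at the cap, throughout. Then (3.7) reads
$$X^\lambda(T)\ge\bar X(T)\exp\Big(\int_0^{x_0}\big(R^\lambda(0,x)/\rho-1\big)^+\frac{dx}x\Big)\quad\text{on }\{X^\lambda(T)<L\wedge\theta\}.$$
This bounds the losses of a loss averse manager state by state. Power utility with risk aversion below $\rho$ is of type II with $\theta=\infty$ and $X^0=\bar X$. For that utility, statement (ii) of Theorem 4.2 holds for every $\lambda$.

## 5 Analysis of confidence and protection levels

Assumptions 2.1 and 2.3 hold throughout this section. For $\varepsilon\in(\varepsilon_{\min},\varepsilon_{\max})$, $\lambda$ denotes a corresponding multiplier.

**Theorem 5.1.** *Let $x_0>L$, with $U$ of either type. As $\varepsilon\downarrow0$, $\Delta_\lambda\to\infty$ and*
$$\sup_{0<x<L}\frac{P(X^\lambda(T)\le x)}{P(X^0(T)\le x)}\to0.$$
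*For (K1) and type I, $(L-X^\lambda(T))^+\le(L-X^0(T))^+$ almost surely for all small $\varepsilon>0$.*

*Proof.* Here $\varepsilon_{\min}=0$, and $\varepsilon(\lambda)>0$ by (4.3). So $\varepsilon\downarrow0$ forces $\lambda\to\infty$. We first show that $M_0(0,x_0)\to0$.

Put $\varphi(x)=\log(x^\rho V_x^\lambda(0,x))$, so that $\varphi_z=\rho-R^\lambda$. For $x\ge L$ the riskless strategy gives $U\le V^\lambda-\lambda\le V^0$. Hence $\varphi(x_0)\le C$ by Proposition 3.1(d). By (2.8), $V^\lambda(0,L)-V^\lambda(0,L/2)\ge c\lambda$ for large $\lambda$. So $\varphi(x'')\ge\log\lambda-C$ for some $x''\in(L/2,L)$.

For type II,
$$-\log M_0(0,x_0)=\rho\log x_0-\beta T+\int_0^{x_0}(R^\lambda-\rho)^+\frac{dx}x\ge\varphi(x'')-\varphi(x_0)-C\to\infty.$$

For type I, fix $\eta>0$. By (2.8), $0\le V^\lambda-V^0\le1$ on $(0,\lambda^{-\eta}]$ for large $\lambda$. Hence $V^\lambda_z\le V^0_z+1$ at some $x'\in[\lambda^{-\eta}/e,\lambda^{-\eta}]$. Since $R^0$ is bounded, $\varphi(x')\le C(1+\eta\log\lambda)$ with $C$ independent of $\eta$. Therefore
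$$-\log M_0(0,x_0)=-\log V^\lambda_x(0,x_0)+\int_0^{x_0}(\rho-R^\lambda)^+\frac{dx}x\ge\varphi(x'')-\varphi(x')-C.$$
This tends to infinity if $\eta$ is small.

In both cases $\Delta_\lambda\to\infty$, since $y_\lambda\le M_0(0,x_0)$. Put $n_\lambda=-\log M_0(0,x_0)-C_0$ and fix a small $x_1<L_*$ with $m(x_1)\ge1$. Apply (3.8) with $S=0$ to $X^\lambda$, and (4.3) to $X^0$. For $x\le x_1$ and large $\lambda$, the ratio is at most
$$C\exp\Big(-\frac{(\log m(x)+n_\lambda)^2-(\log m(x)+C)^2}{2\vartheta^2T}\Big)\le C\exp\Big(-\frac{n_\lambda^2-C^2}{2\vartheta^2T}\Big).$$
For $x_1<x<L$ it is at most $\varepsilon/P(X^0(T)\le x_1)$. Both bounds tend to zero. The last assertion follows from Theorem 4.2. □

For a risk averse manager, neither strictness nor funding can be dropped.

**Theorem 5.2.** *Let $U$ be of type I. Then $\varepsilon_{\min}<\varepsilon_{\max}$, and the following hold.*

*(a) For each $\lambda>0$ there is $x^*\in(0,\infty]$ such that $\Delta_\lambda<0$ exactly when $x_0<x^*$. It is finite if and only if $R^\lambda(0,x)<\rho_+$ for some $x$.*

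*(b) For every $x_0$, $\Delta_\lambda<0$ when $\varepsilon<\varepsilon_{\max}$ is close enough to $\varepsilon_{\max}$.*

*(c) If $x_0<L$, then $\Delta_\lambda\to-\infty$ as $\varepsilon\downarrow\varepsilon_{\min}$.*

*Proof.* All functions are evaluated at time zero.

(a) Since $J^\lambda$ is unimodal and $\Gamma$ is nondecreasing, (4.1) is nonincreasing and then nondecreasing in $x_0$. By (4.4) and (3.2) it equals $-J^\lambda<0$ for small $x_0$. If $R^\lambda\ge\rho_+$ everywhere, it equals $-J^\lambda$ for all $x_0$. Otherwise its limit at infinity is positive, because $J^\lambda\to0$.

(b) By Propositions 3.1(c) and 3.2 there is $\lambda_1>0$ such that $R^\lambda>\rho_+$ on $(0,x_0]$ for $\lambda\le\lambda_1$. Then $\Delta_\lambda<0=\Delta_0$ for $0<\lambda\le\lambda_1$. Hence $\varepsilon(\lambda_1)<\varepsilon_{\max}$, and every $\varepsilon$ between them has its multiplier in $(0,\lambda_1)$.

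(c) The function $G$ is positive and is $o(x)$ at zero, so it is not concave on any interval $(0,y]$. Fix $y_1$ such that $G$ is not concave on $[y_1,x_0]$. Given $N$, choose also a compact subinterval of $(0,y_1e^{-N}]$ on which $G$ is not concave.

Since $V^\lambda/\lambda\to G$, for large $\lambda$ both intervals contain a point with $R^\lambda<0$. By Proposition 3.3, $R^\lambda\le\rho_+$ on $[y_1e^{-N},y_1]$, and a mode $\hat x$ of $J^\lambda$ satisfies $\hat x\ge y_1$. The integrand of (4.1) is nonpositive to the left of $\hat x$ and equals $-J^\lambda_z$ to its right. Thus
$$\Delta_\lambda\le-(R_0-\rho_+)N+\big(J^\lambda(\hat x)-J^\lambda(x_0)\big)1_{\{\hat x<x_0\}}.$$

Suppose $\hat x<x_0$. Proposition 3.1(d) gives $J^\lambda(\hat x)\le\log\lambda+C$. Since $V^\lambda(L)-V^\lambda(x_0)\ge c\lambda$, we have $J^\lambda\ge\log\lambda-C$ somewhere in $(x_0,L)$, and hence at $x_0$ by unimodality. These constants do not depend on $N$, so $\Delta_\lambda\to-\infty$ as $\lambda\to\infty$.

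In particular $\varepsilon(\lambda)$ is not eventually constant, so $\varepsilon\downarrow\varepsilon_{\min}$ forces $\lambda\to\infty$. □

We next show that loss aversion alone does not make the constraint beneficial.

**Theorem 5.3.** *Let $U$ be the S-shaped utility (2.5). In each of the following cases, $\varepsilon_{\min}<\varepsilon_{\max}$ and $\Delta_\lambda<0$ for every $\lambda>0$.*

*(a) $\theta<x_0<L$ are fixed and $T$ is small enough.*

*(b) $T$ and $x_0$ are fixed, $R^0(0,x)>\rho_+$ for some $x<x_0$, and $L$ is large enough.*

*Proof.* Let $x_0<x_1<L<x_2$. Let $q(t,x)$ be the probability of ending at or above $L$ from $(t,x)$ under the optimal strategy for $\lambda=0$. Then $\lambda q\le V^\lambda-V^0\le\lambda G$. Suppose that, for all $t<T$,
$$\frac{G(t,x_1)}{V^0(t,x_1)-V^0(t,x_0)}<\frac{q(t,x_2)-G(t,x_1)}{V^0(t,x_2)-V^0(t,x_1)}. \tag{5.1}$$
Apply Cauchy's mean value theorem to $V^\lambda-V^0$ and $V^0$. It shows that $e^{J^\lambda}-1$ is smaller at some point of $(x_0,x_1)$ than at some point of $(x_1,x_2)$. By unimodality, $R^\lambda\le R^0$ on $[0,T)\times(0,x_0]$.

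Condition (5.1) does not involve $\lambda$. In case (a) it holds for fixed $x_1,x_2$ and small $T$, since then $G(t,x_1)\to0$, $q(t,x_2)\to1$ and $V^0\to U$. In case (b) take $x_1=2x_0$ and $x_2=CL$, with $C$ such that $q(t,x_2)\ge1/2$ by (2.2). As $L\to\infty$, the left side of (5.1) decays faster than any power of $L$, by (2.8) and Proposition 3.1(b). The right side is at least $cL^{-N}$.

The inequality $R^\lambda\le R^0$ is strict at time zero for $x<x_0$. Indeed, $s^\lambda-s^0\ge0$ solves a linear parabolic equation with locally bounded coefficients, by (A.1) below. If it vanished at such a point, the strong maximum principle would make it vanish on $[0,T)\times(0,x_0)$. By (3.1), $J^\lambda$ would then be a positive constant $j$ there. Letting $t\uparrow T$ would show that $U-e^jU$ is constant on $(0,x_0)$, which is false.

By (4.1), $\Delta_\lambda<0$ as soon as $R^0(0,x)>\rho_+$ for some $x<x_0$. In case (b) this is assumed. In case (a), suppose it fails along a sequence $T\downarrow0$. Then $V^0(0,\cdot)$ is a convex function of $\int_1^xy^{-\rho_+}dy$ on $(0,x_0)$, and so is its limit $U$. This makes $U$ locally Lipschitz at $\theta$, contradicting $U_1'(0+)=\infty$.

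Finally, $\Delta_\lambda\ne\Delta_0$ implies $\varepsilon_{\min}\le\varepsilon(\lambda)<\varepsilon_{\max}$. □

Case (a) includes levels $L$ between $\theta$ and the tangency point of the concave envelope. For those levels, every feasible binding constraint reduces losses in the cone model of Dong and Zheng (2020). In both cases of Theorem 5.3 the level $L$ is hard to reach, so the feasible confidence levels are low.

## 6 Conclusions

Under the leverage limits of Assumption 2.1, the number $\Delta$ gives the exact exponent by which a VaR constraint changes the extreme loss tail. For type I utility and a volatility cap, its sign also decides the comparison of losses in every state. A funded protection level with a sufficiently high confidence level lowers all loss probabilities, whether the manager is risk averse or loss averse. An unfunded level can thicken the tail for either manager.

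Three questions remain open. We have no necessary and sufficient condition for improvement of the whole loss distribution under S-shaped utility or under (K2). We do not know whether $\Delta$ changes sign only once as $\varepsilon$ varies. Finally, limits on the account value, as opposed to total wealth, are not covered when contributions are positive.

## A Appendix

We use the variables $\tau=T-t$ and $z$, and put $g(z)=U(e^z)$ and $\ell=\log L$. From Lieberman (1996) we use the weak and strong maximum principles and the following standard facts. Bounded solutions of uniformly parabolic linear equations with bounded coefficients satisfy interior Hölder estimates (Krylov–Safonov). With Hölder coefficients they satisfy $C^{2+\alpha}$ estimates (Schauder).

### Smooth data

Call initial data $\tilde g$ *regular* if $\tilde g$ is smooth, $\tilde g'>0$ and $1-\tilde g''/\tilde g'$ is constant near $\pm\infty$. For such data consider
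$$s_\tau=a\,s_{zz}+\big(b+2(1-R)a\big)s_z,\qquad R=h^{-1}(s),\qquad s(0,\cdot)=h(1-\tilde g''/\tilde g'). \tag{A.1}$$
The coefficients are locally Lipschitz functions of $s$. The maximum principle keeps $s$ in its initial range, where the equation is uniformly parabolic. The estimates above and the usual fixed point argument give a global solution, bounded in $C^{2+\alpha}$.

By (2.4), equation (A.1) says $-R_\tau=(s_z+f(R))_z$. So there is $w$ with $w_z=1-R$, $w_\tau=s_z+f(R)$ and $w(0,\cdot)=\log\tilde g'$. There is then $V$ with $V_z=e^w$, $V_\tau=e^ws$ and $V(0,\cdot)=\tilde g$.

With $\mathcal L=\partial_\tau-a(R)\partial_{zz}-b(R)\partial_z$, direct differentiation gives
$$\mathcal LV=\mathcal LV_z=\mathcal LV_\tau=0. \tag{A.2}$$
These three functions grow at most exponentially. Each is therefore the expectation of its initial value along a diffusion whose increments satisfy the bound (2.2).

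The next lemma uses Bernstein's method. Its last part is in the spirit of the gradient estimates of Andrews and Clutterbuck (2009).

**Lemma A.1.** *Let $V$ be such a solution on a rectangle. On any smaller rectangle away from its bottom and sides:*

*(a) $V_z\le C\operatorname{osc}V$.*

*(b) If $0<c_1\le V_z\le C_1$ on the rectangle, then $V_\tau\le C$.*

*(c) Under the same condition, $V_\tau\ge c$.*

*The constants depend only on the rectangles, $h$, $c_1$ and $C_1$. The upper bounds extend to the bottom if a bound for $V_z$, respectively $V_\tau$, is given there.*

*Proof.* For (a), normalize $1\le V\le2$ and take $(F_1,F_2)=(V,V_z)$. For (b), take $(F_1,F_2)=(V_z,V_\tau)$. In both cases $F_1$ lies between positive constants, and $0<F_2\le C(1+k^+)$ with $k=(\log F_1)_z$. By (A.2), $\mathcal L\log F_i=a(\log F_i)_z^2$.

Let $0\le\chi\le1$ be a smooth cutoff vanishing on the sides, and on the bottom unless a bound is given there. At a maximum of $F=\chi^2F_2F_1^{-1/2}$ off the bottom, $(\log F_2)_z=k/2-2\chi_z/\chi$ and
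$$0\le\mathcal L\log F\le a\Big(\frac k2-\frac{2\chi_z}\chi\Big)^2-\frac a2k^2+\frac C{\chi^2}\le-\frac a8k^2+\frac C{\chi^2}.$$
If $F$ is large there, then $\chi k$ is large and positive. Now $1-R$ equals $k/2-2\chi_z/\chi$ in (a) and $k$ in (b). So $R<1$ and $a\ge a(1)>0$. The display then bounds $\chi k$, a contradiction.

For (c), work on $[\tau_0,\tau_1]\times[z_1-\eta,z_1+\eta]$ and put
$$\phi=\frac{\tau-\tau_0}{\tau_1-\tau_0}-\frac{(z-z_1)^2}{\eta^2}+\frac{V_z-C_1}{2C_1}.$$
Then $\phi\le1$ and $\mathcal L\phi\le C$. Also $\phi\le0$ on the bottom and sides, and $\phi(\tau_1,z_1)\ge1/2$.

Where $V_\tau$ is small, $R$ is large. There $a=\kappa/R^2$ and $\phi_z=(1-R)V_z/(2C_1)+O(1)$, so $a\phi_z^2\ge c$. Hence there are $c_2,N>0$ such that
$$\mathcal Le^{N\phi}=Ne^{N\phi}(\mathcal L\phi-Na\phi_z^2)<0\quad\text{wherever }V_\tau<c_2.$$
The function $V_\tau-c_2e^{-N}(e^{N\phi}-1)$ therefore has no negative minimum. Evaluate it at $(\tau_1,z_1)$. □

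We also use a form of Sturm's principle; see Matano (1982).

**Lemma A.2.** *Let $F$ be a bounded classical solution of $F_\tau=\alpha F_{zz}+\gamma F_z$ on $[0,\tau_1]\times\mathbb R$, with bounded coefficients and $\alpha>0$. If $F(\tau_1,\cdot)$ is above, below and above a given level at three increasing points, then so is $F(0,\cdot)$.*

*Proof.* By the maximum principle, every component of the set where $F$ is above the level meets $\{\tau=0\}$. The same holds below the level. Join each of the three points to $\{\tau=0\}$ within its component. The middle path meets neither of the others, so the endpoints keep their order. □

### Approximation

We choose regular $g_k\to g$ locally uniformly. Uniformly for large $k$, they will satisfy $|g_k|\le Ce^{C|z|}$, $g_k'\ge ce^{-C|z|}$ on $z\le0$, and a positive lower bound for $g'_k$ on each compact set.

For type I, approximate $1-g''/g'$ locally uniformly by smooth functions with values in $[R_0,R_1]$ that are constant near $\pm\infty$ and on $[\ell-1/k,\ell]$. Keep the value and slope at $0$.

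For type II, mollify $g$ at scale $1/k$. This gives $1-g_k''/g_k'\le R_0$ for $z<\log\theta-1/k$. To the left of $-k$, interpolate $1-g_k''/g_k'$ up to $R_0$. This does not decrease $g_k'$ and keeps it below $Ce^{(1-R_0)z}$. To the right of $k$, let $g_k'$ decay exponentially, fast enough that $g_k\le g_k(k)+1$.

Fix a smooth unimodal bump $\psi\ge0$ supported in $[-1,0]$, such that $\{\psi'>y\}$ is an interval for each $y>0$. Define $g_k^\lambda=g_k$ to the left of $\ell-1/k$ and
$$(g_k^\lambda)'=g_k'\,e^{\alpha_k\psi(k(z-\ell))},$$
with $\alpha_k\ge0$ chosen so that $g_k^\lambda=g_k+\lambda$ on $[\ell,\infty)$. Let $V_k^\lambda$ be the corresponding solutions.

### Proof of Proposition 3.1

The representation following (A.2) gives, for bounded $\tau$ and $\lambda$,
$$|V_k^\lambda|\le Ce^{C|z|},\qquad \partial_zV_k^\lambda(\tau,z)\ge\tfrac12\inf_{|y-z|\le C}g_k'(y). \tag{A.3}$$
By Lemma A.1, $\partial_zV_k^\lambda$ and $s_k^\lambda$ lie between positive constants on compact subsets of $\{\tau>0\}$. By (A.1), $s_k^\lambda$ is locally bounded in $C^{2+\alpha}$. A subsequence thus converges to a classical solution $V$ of (3.1) and of the equation in (A.1). The same representation shows that every limit point of $V(t,x')$ as $(t,x')\to(T,x)$ lies between $U(x)+\lambda1_{\{x>L\}}$ and $U(x)+\lambda1_{\{x\ge L\}}$.

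For any strategy, $V(t,X(t))$ is a uniformly integrable supermartingale on $[0,T)$, with drift
$$V_z\big(\xi^\top u-\tfrac12R\|u\|^2-h(R)\big)\le0.$$
Apply this also to $(1+\eta)X$ and let $\eta\downarrow0$. We obtain
$$V(0,x_0)\ge E[V(t,X(t))]\ge E[U(X(T))+\lambda1_{\{X(T)\ge L\}}].$$

The feedback $u(R)$ is bounded and locally Lipschitz, so it defines a strong solution. Along it the drift vanishes, and the upper bound on the limit points gives equality. The same argument works from any initial point, so $V=V^\lambda$. Any optimal strategy has zero drift and hence follows the feedback.

Statement (a) was shown above, (b) follows from (A.3), and (d) follows from Lemma A.1(a). Statement (c) follows from $|V^\lambda-V^{\lambda'}|\le|\lambda-\lambda'|$ and the uniform $C^{2+\alpha}$ bounds. □

### Proof of Proposition 3.2

Fix $z_1\in(\log x_1,\log L_*)$ and work with $V=V_k^\lambda$. By Lemma A.1, $V_z$ is bounded on the line $z=z_1$ for $0\le\tau\le T$, uniformly for large $k$ and bounded $\lambda$. For type I, so is $V_\tau$.

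The function $F=V_\tau-h(R_0)V_z=V_z(h(R)-h(R_0))$ solves $\mathcal LF=0$. For type I, $F\le0$ initially on $z\le z_1$, and $F\le C$ on the line. For type II, $F\ge0$ initially there, and $F\ge-C$ on the line because $V_\tau>0$.

Stop the diffusion at the line and use (2.2) and (A.3). For $z<z_1$ this gives
$$h(R)\le h(R_0)+\omega\ \ \text{(type I)},\qquad h(R)\ge h(R_0)-\omega\ \ \text{(type II)},\qquad \omega=Ce^{C|z|-(z-z_1)^2/(C\tau)}.$$
Let $k\to\infty$. The error $\omega$ tends to zero as $z\to-\infty$, uniformly in $\tau\le T$. It also tends to zero as $\tau\to0$, uniformly in $z\le\log x_1$. This proves (3.2).

For type I, the same argument gives $h(R)\ge h(R_1)-\omega$, and both bounds also hold to the right of any line $z_1>\ell$. So $R^\lambda(0,\cdot)$ is bounded. The maximum principle in (A.1) gives $R_0\le R^0\le R_1$.

By (2.2), the increment of $V^\lambda-V^0$ over $[z,z+\eta]$ at $t=0$ decays faster than any exponential as $|z|\to\infty$. That of $V^0$ is at least $c\eta e^{-C|z|}$. Hence the ratio of the increments of $V^\lambda$ and $V^0$ tends to $1$. This ratio is $e^{J^\lambda(0,z)+O(\eta)}$, and $\eta$ is arbitrary, so $J^\lambda\to0$. □

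### Proof of Proposition 3.3

For regular data, $w=\log V_z$ solves $w_\tau=a(R)w_{zz}+f(R)$ with $R=1-w_z$. Subtract the equations for $V^\lambda_k$ and $V^0_k$. Since $a$ and $f$ are locally Lipschitz and $w_z,w_{zz}$ are bounded, the difference $J_k$ solves an equation of the form in Lemma A.2. Its initial value $\alpha_k\psi(k(z-\ell))$ is nonnegative and unimodal. The maximum principle and Lemma A.2 preserve both properties, and both pass to the limit.

If $J^\lambda$ vanished somewhere, the strong maximum principle would make it vanish for all smaller $\tau$. Then $V^\lambda-V^0$ would be independent of $x$, contradicting Proposition 3.1(a).

For type I, the initial set $\{s^\lambda_k>h(\rho_+)\}$ is an interval by construction. By Lemma A.2, $s_k^\lambda$ is never above, below and above $h(\rho_+)$ at three increasing points. The same is true of the limit. □
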